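# Sharp Depth–Degree Thresholds for Equivariant Polynomial Functional Networks on Reduced ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural functional network (NFN) takes the weights of another network as input. The MAGEP-NFN of Vo et al. (2025) uses permutation- and scale-equivariant polynomial layers that multiply weights across the whole input network. We determine how much depth such layers, and all higher-degree replacements for them, can save.

The inputs are ReLU networks with $L$ layers and hidden width $n$ that are *reduced*, meaning that they have no disconnected or duplicated neurons. We allow any number of weight-shaped channels and all equivariant polynomial layers of degree at most $k$ in each input layer. We ask for the least depth that approximates, on compact sets, every continuous property of the input's function.

For fixed $s\ge1$ and $\varepsilon>0$ and large $n$, this depth is $\lfloor (L-1)/s\rfloor$, up to an additive 2, whenever
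$$(1+\varepsilon)(\log_2 n)^{s-1}\le k\le(1-\varepsilon)(\log_2 n)^{s}.$$
For superpolylogarithmic $k\le n^{1-\varepsilon}$, it is $(1+o(1))L\log\log n/\log k+O(1)$. It is unbounded in $L$ for $k\le 2^{-29}n$, and at most 2 for $k\ge4n\log_2n$. MAGEP-NFN has $k=2$ and lies on the first step of this staircase.

## 1. Introduction

Neural functional networks process the parameters of trained networks. They are used to predict generalization, classify implicit neural representations and edit models (Navon et al., 2023; Zhou et al., 2023). In many of these tasks, the target depends only on the function that the input network computes.

That function does not change when hidden neurons are permuted. For ReLU networks, it is also unchanged when the incoming parameters of a neuron are multiplied by a positive number and its outgoing weights are divided by that number. NFNs respecting both symmetries have been built from message passing (Kalogeropoulos et al., 2024) and from linear layers (Tran et al., 2024).

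Vo et al. (2025) proposed polynomial layers instead. One layer of their MAGEP-NFN contains products of all $L$ weight matrices, so it carries information across the entire input network. By comparison, the usual simulation of a forward pass crosses one input layer at a time. This suggests that polynomial layers could make NFNs much shallower, perhaps after more terms are added. How large the saving can be, and which degree it requires, is left open by that work.

### 1.1 Contribution

We study all equivariant polynomial layers at once, graded by their degree $k$ in the parameters of each single input layer. Our results concern worst-case uniform approximation on compact sets of reduced ReLU networks, with no limit on the number of channels.

1. **A lower bound.** We construct two reduced networks with different outputs that cannot be told apart with fewer than $\lfloor(L-1)/s\rfloor$ layers. For fixed $s$, this holds up to degree $k=(1-o(1))(\log_2n)^s$. It uses only permutation equivariance and allows arbitrary entrywise activations.

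2. **A matching upper bound.** For $s\ge2$, any degree $k>(\log_22n)^{s-1}$ gives universality on reduced networks with $\lfloor(L-1)/s\rfloor+2$ layers. These layers are also scale equivariant and use only ReLU.

3. **Sharp thresholds.** Consequently, for fixed $s$, the required depth falls from $L/s+O(1)$ to $L/(s+1)+O(1)$ at degree $(1+o(1))(\log_2n)^s$. The degree needed for depth independent of $L$ is linear in $n$, up to a logarithmic factor.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $\sigma=\operatorname{ReLU}$, and $\mathbb 1[\cdot]$ denotes an indicator. For a vector $x$ over $\mathbb F_2$, its parity is $|x|\in\mathbb F_2$. In real-valued formulas, bits are read as the integers 0 and 1. The group of $n\times n$ monomial matrices with positive nonzero entries is $\mathcal M_n^{>0}$.

**Organization.** Section 2 fixes the setting, and Section 3 states the results. Section 4 applies them to MAGEP-NFN. Section 5 discusses earlier work, and Section 6 concludes. The proofs are in the supplement.

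## 2. Background: Weight Spaces and Reduced Networks

Fix $L\ge2$, input and output dimensions $n_0,n_L\ge1$, and hidden widths $n_1=\dots=n_{L-1}=n\ge2$. An element $U$ of the weight space $\mathcal U$ consists of matrices $[W]^{(i)}\in\mathbb R^{n_i\times n_{i-1}}$ and vectors $[b]^{(i)}\in\mathbb R^{n_i}$ for $i\in[L]$. It defines a ReLU network $f_U:\mathbb R^{n_0}\to\mathbb R^{n_L}$ whose last layer is affine.

An *entry* of layer $i$ is a position in $[W]^{(i)}$ or $[b]^{(i)}$. The weight entry $(j,l)$ is an *edge*, whose endpoints are neuron $l$ of layer $i-1$ and neuron $j$ of layer $i$. A bias entry has one endpoint. An element $H\in\mathcal U^d$ holds a vector $H[e]\in\mathbb R^d$ of $d$ channels at each entry $e$.

The group $G=(\mathcal M_n^{>0})^{L-1}$ acts on each channel by
$$[gW]^{(i)}=g^{(i)}[W]^{(i)}\big(g^{(i-1)}\big)^{-1},\qquad [gb]^{(i)}=g^{(i)}[b]^{(i)},$$
where $g^{(0)}$ and $g^{(L)}$ are identity matrices. We have $f_{gU}=f_U$. Moreover $G=\Delta\rtimes\Gamma$, where $\Delta$ consists of the rescalings and $\Gamma$ of the permutations.

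The *row* of neuron $j$ in hidden layer $i$ is $([W]^{(i)}_{j*},[b]^{(i)}_j)$, and its *column* is $[W]^{(i+1)}_{*j}$. We call $U$ **reduced** if all these rows and columns are nonzero, and no two rows in one hidden layer are positive multiples of each other.

Reduced networks form an open, dense, $G$-invariant set $\mathcal U_{\rm red}$. In any other network, a neuron can be deleted or merged with another without changing $f_U$.

## 3. Depth and Degree of Polynomial Functional Networks

### 3.1 Layerwise degree

**Definition 3.1 (Layerwise degree).** A polynomial map on $\mathcal U^d$ has *layerwise degree at most $k$* if, for every $i$, each of its monomials has degree at most $k$ in the variables of layer $i$, counted over all channels.

Such a map may have total degree $kL$. Every map of total degree at most $k$ is included.

**Definition 3.2 (Polynomial functional network).** A *PFN* of depth $T$ and layerwise degree at most $k$ is a map
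$$F=\rho\circ I\circ\sigma\circ E_T\circ\dots\circ\sigma\circ E_1 .$$
Here $E_t:\mathcal U^{d_{t-1}}\to\mathcal U^{d_t}$ is $G$-equivariant, with $d_0=1$, and $I:\mathcal U^{d_T}\to\mathbb R^{d'}$ is $G$-invariant. These maps are polynomial of layerwise degree at most $k$. The activation $\sigma$ acts entrywise, and the head $\rho$ is an MLP.

In a *relaxed PFN*, the maps $E_t$ and $I$ need only respect $\Gamma$. Each $\sigma$ may be replaced by an arbitrary function applied to the channel vector of every entry, and $\rho$ is arbitrary.

**Definition 3.3 (Required depth).** Let $T^*(n,L,k)$ be the least $T$ with the following property. For every compact $\mathcal K\subset\mathcal U_{\rm red}$, every continuous $\varphi:\mathcal K\to\mathbb R$ that depends only on $f_U$ is a uniform limit of PFNs of depth at most $T$ and layerwise degree at most $k$.

None of our bounds depends on $n_0$ or $n_L$.

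### 3.2 Lower and upper bounds

**Theorem 3.4 (Lower bound).** *Let $k,s\ge1$ be integers satisfying one of the following:*

- *(A) $s=1$ and $n\ge(k+1)2^{k+1}$;*
- *(B) some integer $m\ge10$ has $11m^42^mk\le n$ and $k<m(m-9)^{s-1}$.*

*Then there are reduced networks $U_0,U_1$ with $f_{U_\theta}(0)=(\theta,\dots,\theta)$ such that $F(U_0)=F(U_1)$ for every relaxed PFN $F$ of layerwise degree at most $k$ and depth less than $\lfloor(L-1)/s\rfloor$. In particular,*
$$T^*(n,L,k)\ge\lfloor(L-1)/s\rfloor .$$

**Theorem 3.5 (Upper bound).** *Let $\nu=\lfloor\log_22n\rfloor$, and assume one of the following:*

- *(a) $s\ge2$ is an integer, $k>\nu^{s-1}$ and $T=\lfloor(L-1)/s\rfloor+2$;*
- *(b) $k\ge4n\log_2n$ and $T=2$.*

*Then on every compact subset of $\mathcal U_{\rm red}$, every continuous function that is constant on $G$-orbits is a uniform limit of PFNs of depth at most $T$ and layerwise degree at most $k$. In particular, $T^*(n,L,k)\le T$.*

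The powers of $\log_2n$ arise as follows. Once the neurons of one layer have been recognized, those of the next can be recognized by polynomials of degree about $\log_2n$ in their incoming edges. Unrolling this recursion gives a tree with about $(\log_2n)^{s-1}$ leaves, and the activation performs the $s$-th step. The lower bound shows that this tree cannot be compressed. It uses parity gates with nearly $\log_2n$ inputs, wired along an expander.

At the lowest degree, the familiar simulation of the forward pass is available.

**Proposition 3.6 (Forward pass).** *For each $\mathbf x\in\mathbb R^{n_0}$, a MAGEP-NFN of depth $L-1$, with four channels and layerwise degree 1, computes $U\mapsto f_U(\mathbf x)$ on all of $\mathcal U$. Hence $T^*(n,L,k)\le L-1$ for all $k\ge1$.*

### 3.3 The thresholds

**Theorem 3.7 (Depth–degree trade-off).** *Fix $0<\varepsilon<1$. The following hold uniformly in $L\ge2$.*

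1. *Fix an integer $s\ge1$. For all sufficiently large $n$, if $(1+\varepsilon)(\log_2n)^{s-1}\le k\le(1-\varepsilon)(\log_2n)^s$, then*
$$\left\lfloor\frac{L-1}{s}\right\rfloor\le T^*(n,L,k)\le\left\lfloor\frac{L-1}{s}\right\rfloor+2 .$$

2. *If $n\to\infty$, $k\le n^{1-\varepsilon}$ and $\log k/\log\log n\to\infty$, then*
$$T^*(n,L,k)=(1+o(1))\,\frac{L\log\log n}{\log k}+O(1).$$

3. *If $1\le k\le2^{-29}n$, then $T^*(n,L,k)\ge\lfloor(L-1)/\lceil\log_2n\rceil\rfloor$. If $k\ge4n\log_2n$, then $T^*(n,L,k)\le2$.*

**Remark (Choice of target).** The lower bound already applies to the single target $f_U(0)$, while Theorem 3.5 covers all continuous invariants. In the ranges of part 1 with $s\ge2$, evaluating a reduced network at one point therefore takes the same depth as full invariant universality, up to two layers.

## 4. Consequences for MAGEP-NFN

Write $[W]^{(i,j)}=[W]^{(i)}\cdots[W]^{(j+1)}$. The layers of Vo et al. (2025) are affine combinations of the biases and of the entries of
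$$[W]^{(i,j)},\qquad [W]^{(i,j)}[b]^{(j)},\qquad [b]^{(i)}\Psi[W]^{(L,j)},\qquad [W]^{(i,0)}\Psi[W]^{(L,j)},$$
where each $\Psi$ is a parameter matrix. All these terms have layerwise degree at most 2. Theorem 3.4(A) and Proposition 3.6 give the following.

**Corollary 4.1.** *Let $n\ge24$. Every MAGEP-NFN with fewer than $L-1$ equivariant layers has error at least $1/2$ for the target $f_U(0)$ on one of two fixed networks. With $L-1$ layers, the target is computed exactly.*

Theorem 3.7 then says how far a larger family of terms can improve this design on wide reduced networks. Up to layerwise degree $(1-\varepsilon)\log_2n$, no family saves even one layer. At degree $(1+\varepsilon)\log_2n$, a suitable family halves the depth, up to an additive constant. The next gain, to one third, requires degree $(1-o(1))(\log_2n)^2$.

## 5. Related Work

**Expressivity of Neural Functional Networks.** Forward-pass simulations were given by Navon et al. (2023), Lim et al. (2024) and Kalogeropoulos et al. (2024). Proposition 3.6 adapts their idea. Dayan et al. (2026) prove that permutation-equivariant NFNs are universal for function-space functionals, and for all invariants under a general-position assumption. They leave scale-equivariant models aside. These works do not give a trade-off between depth and degree. Our treatment of rescalings uses the invariance of path products, as in Neyshabur et al. (2015).

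**Equivariant Polynomials.** Puny et al. (2023) grade graph networks by the equivariant polynomials they compute. Hordan et al. (2026) bound the degree needed to separate point clouds. Dawar et al. (2026) prove depth hierarchies for symmetric algebraic circuits.

**Rounds of Refinement.** Our hard networks use the parity gadgets of Cai et al. (1992). Parity constructions also underlie the Weisfeiler–Leman round lower bounds of Fürer (2001), Berkholz and Nordström (2016) and Grohe et al. (2025). The last two combine them with expanders, as we do. Closest in spirit is the work of Lichter et al. (2019), who show that refinement by walks of arbitrary length can still need linearly many rounds. We allow arbitrary patterns with $k$ edges in every layer, and determine the speed-up as a function of $k$ and $n$.

**Halving Arguments.** Lemma A.1 is a standard argument from the theory of teaching sets (see Doliwa et al., 2014). The degree in Theorem 3.5(b) is a layer-by-layer analogue of the edge reconstruction bound of Müller (1977).

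## 6. Conclusion

On wide reduced ReLU networks, an equivariant polynomial layer can cross about $1+\lfloor\log k/\log\log_2 n\rfloor$ input layers in the worst case, in the ranges of Theorem 3.7. The thresholds lie asymptotically at the powers of $\log_2n$.

The results have three limitations. First, the hard networks have many repeated weights, so they say nothing about typical trained inputs. Second, Theorem 3.5 does not bound channels or running time, and we have not proved it for networks that are not reduced. Third, a factor of order $\log n$ remains between the two degrees in Theorem 3.7(3).

## Impact Statement

This work is theoretical, and we foresee no direct societal effects.

---

# Supplement

## A. Preliminaries

### A.1 Interpolation and approximation

A *test* on words of a fixed length is a function $w\mapsto\mathbb 1[w_r=\kappa]$, for a position $r$ and a letter $\kappa$.

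**Lemma A.1.** *Let $\mathcal W$ be a finite nonempty set of words of equal length.*

1. *Some product of at most $\log_2|\mathcal W|$ tests is nonzero on exactly one word of $\mathcal W$.*
2. *Products of at most $\log_2|\mathcal W|$ tests span all functions $\mathcal W\to\mathbb R$.*

*Proof.* While several words remain, choose a position where they differ. Among the letters occurring there, choose a least frequent one and keep only the words having it. Each step keeps at least one word and at most half of them. This proves part 1.

For part 2, remove the isolated word and repeat. The resulting products have a triangular evaluation matrix with ones on the diagonal. ∎

**Lemma A.2.** *Every real function on a finite subset of $\mathbb R^p$ is a linear combination of ReLUs of affine functions.*

*Proof.* Choose a linear form $z$ with distinct values $z_1<\dots<z_R$ on the set, and choose $z_0<z_1$. The functions $\sigma(z-z_{r-1})$, $r\in[R]$, have an invertible triangular evaluation matrix. ∎

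**Lemma A.3.** *Let $\mathcal K\subset\mathcal U$ be compact and $\varphi:\mathcal K\to\mathbb R$ continuous. Let $\mathcal F$ be the set of scalar PFNs without a head, of depth at most $T$ and layerwise degree at most $k$. Suppose that $\mathcal F$ separates any two points of $\mathcal K$ at which $\varphi$ differs. Then $\varphi$ is a uniform limit of PFNs with the same bounds on depth and degree.*

*Proof.* Identify the points of $\mathcal K$ that $\mathcal F$ does not separate. The quotient is compact Hausdorff, and $\varphi$ descends to it continuously. By the Stone–Weierstrass theorem, $\varphi$ is a uniform limit of polynomials in members of $\mathcal F$.

Finitely many members can run on disjoint channels of one PFN. Shorter ones are padded with layers $H\mapsto\sigma(H,-H)$, from which $H$ is recovered linearly. An MLP head then approximates the polynomial on the compact image of $\mathcal K$. ∎

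### A.2 Expanders

**Lemma A.4.** *Let $m\ge10$, $k\ge1$ and $M=11m^4k$. There are $m$-element sets $N(1),\dots,N(M)\subset[M]$ such that*
$$\Big|\bigcup_{a\in Y}N(a)\Big|\ge(m-2)|Y|\qquad\text{whenever }Y\subset[M],\ |Y|\le k .$$
*For each such $Y$, at least $(m-4)|Y|$ elements lie in exactly one of the sets $N(a)$, $a\in Y$.*

*Proof.* Choose the sets independently and uniformly. Fix $Y$ of size $y\in[k]$, and reveal the $my$ elements of its sets one at a time. Each repeats an earlier element with conditional probability at most $m(y-1)/(M-m)\le my/M$.

A violation needs at least $2y$ repeats. So some set of size $y$ violates the bound with probability at most
$$\binom My\binom{my}{2y}\Big(\frac{my}M\Big)^{2y}\le\Big(\frac{\mathrm e^3m^4y}{4M}\Big)^y\le\Big(\frac{\mathrm e^3}{44}\Big)^y<2^{-y}.$$
The sum over $y$ is less than 1, so suitable sets exist.

If the union has $v$ elements, of which $u$ are covered exactly once, then $u+2(v-u)\le my$. Hence $u\ge2v-my\ge(m-4)y$. ∎

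## B. The Lower Bound

### B.1 The two networks

In case (A) of Theorem 3.4, put $M=m=k+1$ and $N(a)=[M]$ for all $a\in[M]$. In case (B), take $M$ and the sets $N(a)$ from Lemma A.4. In both cases $n\ge M2^m$. Put $B=M+n-M2^m$, and set $N(a)=\emptyset$ for $M<a\le B$.

Index the $n$ neurons of each hidden layer by the pairs
$$(a,x),\qquad a\in[B],\quad x\in\mathbb F_2^{N(a)} .$$
The neurons of layer $i$ with first index $a$ form the *gate* $(i,a)$, and $x$ is the *label* of the neuron. Choose reals $\eta_1,\dots,\eta_B,\xi_1,\dots,\xi_M$ that are linearly independent over $\mathbb Q$. For $\theta\in\mathbb F_2$, define $U_\theta$ as follows, where $1<i<L$:
$$
\begin{aligned}
[W]^{(1)}_{(a,x),l}&=\eta_a+\sum_{c\in N(a)}\xi_cx_c, & [b]^{(1)}_{(a,x)}&=1-2\sum_{c\in N(a)}x_c,\\
[W]^{(i)}_{(a,x),(c,y)}&=a+2-2\cdot\mathbb 1\big[c\in N(a),\ x_c\ne|y|\big], & [b]^{(i)}_{(a,x)}&=1-(a+2)B,\\
[W]^{(L)}_{j,(c,y)}&=1+\mathbb 1\big[c=1,\ |y|\ne\theta\big], & [b]^{(L)}_j&=-B .
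\end{aligned}
$$

**Lemma B.1.** *Each $U_\theta$ is reduced, and $f_{U_\theta}(0)=(\theta,\dots,\theta)$.*

*Proof.* At input 0, induction over the hidden layers shows that neuron $(a,x)$ has pre-activation $1-2\sum_cx_c$ and activation $\mathbb 1[x=0]$. Each output therefore equals $B+\theta-B=\theta$.

All hidden biases are nonzero, and all weights after the first layer are positive. So rows and columns are nonzero.

Suppose that two rows of layer 1 are proportional. Their ratio is rational, since the biases are nonzero integers. Linear independence over $\mathbb Q$ then forces the same $a$, ratio 1, and the same $x$.

In a later hidden layer, the largest weight in row $(a,x)$ is $a+2$. The ratio of the bias to this weight is $1/(a+2)-B$, which determines $a$. Thus positively proportional rows have the same $a$ and are equal. Their entries at the neurons $(c,0)$ then determine $x$. ∎

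### B.2 Types of entries

Let $\mathcal A\le\Gamma$ be the group of label translations. An element $h\in\mathcal A$ consists of a vector $h_{i,a}\in\mathbb F_2^{N(a)}$ for each gate, and sends neuron $(a,x)$ of layer $i$ to $(a,x+h_{i,a})$.

To treat the first layer like the others, we add auxiliary gates $(0,c)$ for $c\in[M]$. Each has one neuron of parity 0, and we set $h_{0,c}=0$. For $c\in N(a)$, we add a *virtual edge* from $(0,c)$ to each neuron $(a,x)$ of layer 1. Virtual edges count as entries of layer 1.

Let $\widetilde U_\theta$ hold $x_c$ on this virtual edge, $\eta_a$ on the ordinary edges into $(a,x)$, and 1 on its bias. In later layers it agrees with $U_\theta$. Define a linear map $\Lambda$ as follows. For each virtual edge from $(0,c)$, it adds $\xi_c$ times its value to the ordinary incoming weights of its target, and subtracts twice its value from the target's bias. It then deletes the virtual edges.

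We have $U_\theta=\Lambda\widetilde U_\theta$. The map $\Lambda$ commutes with $\mathcal A$, and precomposing with it does not increase layerwise degree.

A *wire* of layer $i$ is a triple $(i,a,c)$ with $1\le i\le L-1$ and $c\in N(a)$. An edge from $(c,y)$ in layer $i-1$ to $(a,x)$ in layer $i$ *lies on* this wire. Its *mismatch* is $x_c+|y|\in\mathbb F_2$.

**Definition B.2.** The *type* $\tau_t^\theta(e)$ of an entry $e$ records:

1. the $\mathcal A$-orbit of $e$, that is, its position with the labels erased;
2. the labels of its endpoints in the hidden layers $1,\dots,t$;
3. its mismatch, if it lies on a wire;
4. the bit $\theta+|y|$, if it has an endpoint $(1,y)$ in layer $L-1$.

A pair of arrays $(H_0,H_1)$ is *$t$-blind* if $\tau_t^\theta(e)=\tau_t^{\theta'}(e')$ implies $H_\theta[e]=H_{\theta'}[e']$.

By construction, $(\widetilde U_0,\widetilde U_1)$ is 0-blind. Entrywise activations preserve $t$-blindness. We show next that one polynomial layer increases $t$ by at most $s$.

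### B.3 Local symmetries

**Lemma B.3.** *Let $t\ge0$ and $t+s\le L-1$. Let $e,e'$ be ordinary entries with $\tau^\theta_{t+s}(e)=\tau^{\theta'}_{t+s}(e')$. Let $S$ be a set of wires with at most $k$ in each layer. Then some $h\in\mathcal A$ satisfies $he=e'$ and*
$$h_{i,a}=0\ \ (i\le t),\qquad |h_{L-1,1}|=\theta+\theta',\qquad (h_{i,a})_c=|h_{i-1,c}|\ \ \big((i,a,c)\in S\big).\tag{1}$$

*Proof.* Call a hidden gate a *root* if it contains an endpoint of $e$. Each layer has at most one root. For a root $(i,a)$, let $\delta_{i,a}$ be the difference between the labels of $e$ and $e'$ in that gate. It vanishes when $i\le t+s$.

We first choose a bit $p_{i,a}$ for every gate, which will be the parity of $h_{i,a}$ when $a\le M$.

**Step 1: prescribed bits.** We prescribe:

- $p_{i,a}=0$ for $i\le t$;
- $p_{L-1,1}=\theta+\theta'$;
- for each root $(i,a)$, the values $p_{i,a}=|\delta_{i,a}|$ and $p_{i-1,c}=(\delta_{i,a})_c$ for $c\in N(a)$.

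The value 1 is prescribed only in layers $\ge t+s$, so the first rule conflicts with no other. Only two further overlaps are possible. If $(L-1,1)$ is a root, item 4 of the type gives $|\delta_{L-1,1}|=\theta+\theta'$. If $(i,a)$ and $(i-1,c)$ are roots and $c\in N(a)$, item 3 gives $(\delta_{i,a})_c=|\delta_{i-1,c}|$. Hence the prescriptions are consistent.

**Step 2: the remaining bits.** Call a gate $(i,a)$ *full* if $i>t$, $a\le M$, it is not a root, and all its $m$ wires $(i,a,c)$ lie in $S$. Each layer has at most $k/m$ full gates. We claim that the unprescribed bits can be chosen so that
$$p_{i,a}=\sum_{c\in N(a)}p_{i-1,c}\qquad\text{for every full gate }(i,a).\tag{2}$$

In case (A) we have $k<m$, so there are no full gates.

In case (B), suppose that (2) has no solution. By linear algebra over $\mathbb F_2$, there is a set $Y$ of full gates such that, in the sum of their equations, every unprescribed bit cancels and some bit prescribed to be 1 survives. Put $Y_i=\{a:(i,a)\in Y\}$. The surviving bit lies in a layer $\ge t+s$, so $Y_j\neq\emptyset$ for some $j\ge t+s$.

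Let $i\ge t+2$ and $y=|Y_i|\ge1$. Enlarge $Y_i$ by the index of the root of layer $i$, if that root exists and its index is at most $M$. Since a full gate exists, $k\ge m$, and the enlarged set has size at most $k/m+1\le k$.

Consider the indices $c$ that lie in $N(a)$ for exactly one $a$ in the enlarged set. Discard the at most $m$ inputs of the root of layer $i$, and the index of the root of layer $i-1$. Whether or not a root was added, Lemma A.4 shows that at least
$$(m-4)y-4-1\ge(m-9)y$$
indices remain.

For each remaining $c$, the bit $p_{i-1,c}$ is unprescribed, because $t<i-1<L-1$. It occurs in exactly one equation from $Y_i$. The only other equation that can cancel it is that of the gate $(i-1,c)$, so $c\in Y_{i-1}$. Thus $|Y_{i-1}|\ge(m-9)|Y_i|$.

Descending from layer $j$ gives
$$k/m\ge|Y_{t+1}|\ge(m-9)^{j-t-1}\ge(m-9)^{s-1},$$
which contradicts (B). This proves the claim.

**Step 3: the translation.** Put $h_{i,a}=\delta_{i,a}$ at the roots, and $h_{i,a}=0$ in layers $i\le t$. At every other gate with $a\le M$, put $(h_{i,a})_c=p_{i-1,c}$ for $(i,a,c)\in S$, and choose the remaining coordinates so that $|h_{i,a}|=p_{i,a}$. If no coordinate remains, the gate is full and (2) gives this equality.

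Now $|h_{i,a}|=p_{i,a}$ for all $a\le M$, and $(h_{i,a})_c=p_{i-1,c}$ on all wires of $S$. Hence (1) holds, and $he=e'$. ∎

**Proposition B.4.** *Let $(H_0,H_1)$ be $t$-blind, with $t+s\le L-1$. Let $E$ be an $\mathcal A$-equivariant polynomial map of layerwise degree at most $k$ with values in some $\mathcal U^d$. Then $(E(H_0),E(H_1))$ is $(t+s)$-blind.*

*Proof.* Sort the monomials by the set $S$ of wires on which their variables lie:
$$E(H)[e]=\sum_SP_{e,S}(H).$$
Only sets with at most $k$ wires per layer occur. The group $\mathcal A$ permutes the entries on each wire, and also the entries on no wire. Comparing coefficients in $E(hH)[he]=E(H)[e]$ therefore gives
$$P_{he,S}(hH)=P_{e,S}(H)\qquad(h\in\mathcal A).$$

Suppose that $\tau^\theta_{t+s}(e)=\tau^{\theta'}_{t+s}(e')$. Fix $S$, and take $h$ from Lemma B.3. Let $\tilde e$ be an entry lying on a wire of $S$ or on no wire. By (1), $\tau_t^{\theta'}(h\tilde e)=\tau_t^\theta(\tilde e)$, so
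$$H_{\theta'}[h\tilde e]=H_\theta[\tilde e]=(hH_\theta)[h\tilde e].$$
Thus $H_{\theta'}$ and $hH_\theta$ agree on every variable of $P_{e',S}$. It follows that
$$P_{e',S}(H_{\theta'})=P_{he,S}(hH_\theta)=P_{e,S}(H_\theta).$$
Summing over $S$ proves the proposition. ∎

### B.4 Proof of Theorem 3.4

Let $F$ have depth $T<\lfloor(L-1)/s\rfloor$, so that $(T+1)s\le L-1$. Absorb $\Lambda$ into its first polynomial map. Regard $I$ as an equivariant map that writes its value at one output bias entry $e$ and writes zero elsewhere.

Starting from the 0-blind pair $(\widetilde U_0,\widetilde U_1)$, apply Proposition B.4 to these $T+1$ maps in turn. The final pair is $(T+1)s$-blind. The type of $e$ does not depend on $\theta$, so $F(U_0)=F(U_1)$.

By Lemma B.1, the first coordinate of $f_U(0)$ cannot be approximated with error below $1/2$ on the compact set $\{U_0,U_1\}\subset\mathcal U_{\rm red}$. ∎

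## C. The Upper Bounds

By Lemma A.3, Theorem 3.5 follows once we separate any two reduced networks $U,U'$ in different $G$-orbits. We fix such a pair in Sections C.2–C.4. The separating PFN may depend on it.

### C.1 From permutation equivariance to scale equivariance

A *path* is a sequence of consecutive edges from an input neuron to an output neuron. A monomial in edge variables is *$q$-covered* if the multiset of its edges is contained in the multiset union of $q$ paths.

**Lemma C.1.** *Let $E$ be a $\Gamma$-equivariant polynomial map from edge features to edge features, all of whose monomials are $q$-covered. Then there is a $G$-equivariant polynomial map $\widehat E(H,Z)$, with one extra input channel $Z$ and layerwise degree at most $q+1$, such that $\widehat E(H,\mathbf 1)=E(H)$. The same holds for invariant polynomials.*

*Proof.* For each monomial, choose $q$ covering paths and multiply by $Z[e]$ for every unused occurrence of an edge $e$ on them. The result has degree $q$ in each layer. It is $\Delta$-invariant, since the scaling factors cancel along each path. In the equivariant case, also multiply the output at each edge $e$ by $Z[e]$.

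This gives a $\Delta$-equivariant map $E'$ with $E'(H,\mathbf 1)=E(H)$. Put
$$\widehat E=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\gamma^{-1}\circ E'\circ\gamma .$$
This map is $\Gamma$-equivariant, and it is $\Delta$-equivariant because $\Delta$ is normal in $G$. Finally, $\Gamma$ fixes $\mathbf 1$ and commutes with $E$, so $\widehat E(H,\mathbf 1)=E(H)$. ∎

### C.2 Reading the weights in two layers

Put $\alpha=\beta=1$ at input and output neurons. At hidden neurons, with layer indices suppressed, define
$$\alpha_j=|b_j|+\sum_l|W_{jl}|\,\alpha_l,\qquad \beta_l=\sum_j\beta_j|W_{jl}| .$$
Here the bars denote absolute values. Under $g\in G$, these vectors transform as $\alpha\mapsto g\alpha$ and $\beta\mapsto\beta g^{-1}$. They are positive on reduced networks.

PFNs are $G$-invariant, so we may rescale $U$ and $U'$ to have $\alpha=1$ everywhere. Give each edge the *colour* $\chi_{jl}=(W_{jl},b_j)$. For each colour $\kappa$ occurring in $U$ or $U'$, put $X^\kappa_{jl}=\mathbb 1[\chi_{jl}=\kappa]$.

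We call an edge feature *available* after some layer if one fixed linear combination of the channels equals it on both inputs. Such a combination can be absorbed into the next polynomial map without raising its degree.

**Lemma C.2.** *Two layers of layerwise degree at most 3 make every $X^\kappa$ available.*

*Proof.* The first layer outputs $\sigma(U,-U)$. Both the parameters and their absolute values are linear in these channels. Hence
$$v_{jl}=\big(\alpha_j\beta_l,\ W_{jl},\ b_j\beta_l,\ \alpha_j\alpha_l\beta_l^2\big)$$
is a $G$-equivariant polynomial edge feature of layerwise degree at most 3.

On our two inputs, $v_{jl}=\beta_l\,(1,u_{jl})$ with $u_{jl}=(W_{jl}/\beta_l,\ b_j,\ \beta_l)$. The vector $u_{jl}$ determines $X^\kappa_{jl}/\beta_l$. By Lemma A.2, there are finitely many scalars $c_r$ and vectors $w_r$ such that
$$X^\kappa_{jl}/\beta_l=\sum_rc_r\,\sigma\big(\langle w_r,(1,u_{jl})\rangle\big)$$
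on all edges of both inputs. Multiplying by $\beta_l>0$ gives $X^\kappa_{jl}=\sum_rc_r\,\sigma(\langle w_r,v_{jl}\rangle)$. The second layer outputs the forms $\langle w_r,v_{jl}\rangle$ for all $\kappa$. ∎

In particular, $\sum_\kappa X^\kappa=\mathbf 1$ is available. By Lemma C.1, we may now use any $\Gamma$-equivariant or $\Gamma$-invariant polynomial with $q$-covered monomials in available features, at layerwise degree $q+1$. Every later layer also copies the features $X^\kappa$, which ReLU leaves unchanged on our two inputs.

### C.3 Proof of Theorem 3.5(a)

Note that $k>\nu^{s-1}\ge2$, so Lemma C.2 applies.

Replace $U'$ by a $\Gamma$-translate that agrees with $U$ on the longest possible initial segment of layers. Let $i^*\le L$ be the first layer where they differ, and put $i_0=\min(i^*,L-1)$.

If $i^*<L$, some row of $U$ in layer $i^*$ is not a row of $U'$ in that layer. Otherwise, since the $n$ rows of $U$ are distinct, permuting the neurons of layer $i^*$ would extend the agreement.

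For $1\le i\le i_0$, let $\iota_{i,r}(j)$ indicate that row $j$ of the input network equals row $r$ of $U$, both in layer $i$. Put $\iota_{0,r}(j)=\mathbb 1[j=r]$. Since rows are distinct, on both inputs we have
$$\iota_{i,r}(j)=\mathbb 1[j=r]\qquad(i<i^*).\tag{3}$$

For $1\le t\le i_0$, let $J^{t,r}$ be the feature that equals $\iota_{t,r}(j)$ on the edges into neuron $j$ of layer $t$, and zero in other layers. Call layer $t$ *stored* if all $J^{t,r}$ are available. Layer 0 counts as stored.

**Polynomials for the later layers.** Suppose that layer $t$ is stored. We construct $\Gamma$-equivariant polynomials $Q_{i,r}$, with values indexed by the neurons of layer $i$, that equal $\iota_{i,r}$ on both inputs for $t\le i\le i_0$. The subscript $r$ names a polynomial and is not acted on by $\Gamma$.

If $t=0$, take the constants $Q_{0,r}[j]=\mathbb 1[j=r]$. Otherwise take $Q_{t,r}[j]=n_{t-1}^{-1}\sum_lJ^{t,r}_{jl}$. For $t<i\le i^*$, put
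$$R_{i,r,\kappa}[j]=\sum_lX^\kappa_{jl}\,Q_{i-1,r}[l].$$
By (3), this equals $\mathbb 1[\chi_{jr}=\kappa]$ on both inputs. These are exactly the tests on the word $(\chi_{jr})_r$, which encodes the row of $j$.

For $i\le i_0$, at most $2n$ such words occur in layer $i$ of the two inputs. Lemma A.1 therefore gives $Q_{i,r}[j]$ as a linear combination of products of at most $\nu$ of these tests at $j$, with coefficients independent of $j$.

**Counting paths.** We claim that each monomial of $Q_{i,r}[j]$ is covered by $\nu^{i-t}$ partial paths from the input layer to $j$. For $i=t$, one partial path suffices.

A monomial of $R_{i,r,\kappa}[j]$ is covered by taking the $\nu^{i-t-1}$ partial paths ending at $l$ and extending each by the edge $(j,l)$. A product of at most $\nu$ such monomials is covered by the union of their families. This proves the claim.

Partial paths extend to the output layer. Thus the monomials of $Q_{i,r}$ for $i\le t+s-1$, and those of $R_{i,r,\kappa}$ for $i\le t+s$, are $\nu^{s-1}$-covered. Since $k\ge\nu^{s-1}+1$, we may use all these polynomials.

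**Advancing by $s$ layers.** Suppose that $t+s\le i_0$. On both inputs, $\iota_{t+s,r}(j)$ is a function of the vector of tests $R_{t+s,\cdot,\cdot}[j]$. By Lemma A.2, it is a linear combination of ReLUs of affine functions of this vector. Output these affine functions on the edges into $j$, in new channels that vanish in the other layers. After the activation, layer $t+s$ is stored.

**The invariant.** After $2+\lfloor i_0/s\rfloor\le T$ layers, the layer $t=s\lfloor i_0/s\rfloor$ is stored, and $i_0\le t+s-1$.

- If $i^*<L$, choose a row $r$ of $U$ in layer $i^*$ that is missing from $U'$. The invariant $\sum_jQ_{i^*,r}[j]$ equals 1 on $U$ and 0 on $U'$.
- If $i^*=L$, some edge $(j,r)$ of the last layer has colour $\kappa$ in $U$ and another colour in $U'$. Since $j$ is an output neuron, $R_{L,r,\kappa}[j]$ is invariant. It equals 1 on $U$ and 0 on $U'$.

In either case, Lemma C.1 gives the required final map $I$. ∎

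### C.4 Proof of Theorem 3.5(b)

Here $k\ge8$, so Lemma C.2 applies. The colouring determines the network, so the colourings of $U$ and $U'$ have disjoint $\Gamma$-orbits. Let $\Omega$ be the union of these orbits. Its members have at most $2(n!)^2$ different restrictions to any one layer. Put $q=\lfloor\log_2(2(n!)^2)\rfloor$.

By Lemma A.1, at most $q$ tests isolate one restriction to layer 1. Keep the members of $\Omega$ with that restriction, and repeat in layers $2,\dots,L$. The product of all the tests is a monomial $\mu$ in the features $X^\kappa$. It has degree at most $q$ in each layer and is nonzero on exactly one member of $\Omega$. Hence the invariant $\sum_{\gamma\in\Gamma}\mu\circ\gamma$ is positive on one orbit and zero on the other.

Any choice of at most one edge from each odd layer extends to a path, and the same is true for the even layers. So all monomials of this invariant are $2q$-covered. Since $n!\le n^n/2$, we have $2q+1\le4n\log_2n\le k$. Lemma C.1 gives a separating map $I$ directly after the first two layers. ∎

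### C.5 Proof of Proposition 3.6

Let $z^{(i)}$ be the pre-activation of layer $i$ at the input $\mathbf x$. The first layer outputs four channels. Channels 1 and 2 hold $U$ and $-U$. Channels 3 and 4 have weights $[W]$ and $-[W]$, and both have $z^{(1)}=[W]^{(1)}\mathbf x+[b]^{(1)}$ as their first bias.

Suppose that, after an activation, channels 3 and 4 hold $\sigma(z^{(i-1)})$ in bias $i-1$. With subscripts denoting channels,
$$z^{(i)}=[W]^{(i)}_3[b]^{(i-1)}_3-[W]^{(i)}_4[b]^{(i-1)}_4+[b]^{(i)}_1-[b]^{(i)}_2 .$$
For $1<i<L$, the $i$-th equivariant layer writes this vector into bias $i$ of channels 3 and 4 and copies everything else. For $i=L$, the invariant layer outputs it.

These maps are MAGEP layers of layerwise degree 1. Evaluations separate networks with different functions, so Lemma A.3 gives $T^*\le L-1$. ∎

## D. Proof of Theorem 3.7

In parts 1 and 2, let $m$ be the largest integer with $11m^42^mk\le n$.

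**Part 1.** Since $k\le(\log_2n)^s$, we have $m=(1-o(1))\log_2n$. For large $n$, this gives
$$k\le(1-\varepsilon)(\log_2n)^s<m(m-9)^{s-1},$$
so Theorem 3.4(B) gives the lower bound.

If $s\ge2$, then $k\ge(1+\varepsilon)(\log_2n)^{s-1}>\nu^{s-1}$ for large $n$, and Theorem 3.5(a) gives the upper bound. If $s=1$, use Proposition 3.6.

**Part 2.** For large $n$, we have $(\varepsilon/2)\log_2n\le m\le\log_2n$. So both $\log(m-9)$ and $\log\nu$ equal $(1+o(1))\log\log n$. Apply Theorem 3.4(B) and Theorem 3.5(a), respectively, with
$$s=\left\lfloor\frac{\log k}{\log(m-9)}\right\rfloor+1\qquad\text{and}\qquad s=\left\lfloor\frac{\log(k-1)}{\log\nu}\right\rfloor+1 .$$
Both values equal $(1+o(1))\log k/\log\log n$, which proves the formula.

**Part 3.** Take $m=11$ and $s=\lceil\log_2n\rceil$. Since $11^5\cdot2^{11}<2^{29}$ and $k\le n<11\cdot2^{s-1}$, condition (B) holds. This gives the lower bound. The upper bound is Theorem 3.5(b). ∎
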